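# A limit to Bayesian adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive posterior distributions yield adaptive estimators. We show that the converse fails when one posterior is used for two purposes. In Gaussian regression on $[0,1]^d$ with a $\beta$-Hölder mean, $\beta<d/2$, a simple estimator adapts to the local smoothness of the mean and recovers the noise variance at rate $n^{-1/2}\vee n^{-2\beta/d}$. Whatever the prior, a posterior that adapts to the local smoothness cannot contract at the variance faster than $n^{-2\beta/(2\beta+d)}$, up to logarithms. This holds for ordinary contraction in probability if $\beta<d/4$, and under a polynomial bound on the remaining posterior mass otherwise. The exponent is sharp. The lower bound extends to other parameters of the noise, including the treatment effect in a partially linear model.

## 1. Introduction

A prior is adaptive if its posterior contracts at the optimal rate over each member of a scale of smoothness classes. Scricciolo (2015) surveys the main constructions, which randomize a regularity parameter, a model dimension or a length scale. An adaptive posterior gives an adaptive point estimator, for instance the centre of a smallest ball of posterior mass $3/4$ (Belitser and Ghosal, 2003).

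Much subsequent work suggests the converse, that a well-chosen prior can do whatever an adaptive estimator does. Gao and Zhou (2016) removed the logarithmic factors from adaptive rates. Hoffmann, Rousseau and Schmidt-Hieber (2015) obtained adaptation in the supremum norm and studied generic constructions for a given loss. Ročková and Rousseau (2024) showed that spike-and-slab and tree priors are *spatially* adaptive: like the estimators of Donoho and Johnstone (1994) and Lepski, Mammen and Spokoiny (1997), they attain at each point the rate allowed by the smoothness at that point.

A posterior, however, is a joint distribution for all the unknowns, and is meant to answer all questions about them. We ask whether one posterior can always match one estimator under two losses at once. The answer is negative in the standard regression model
$$Y_i=f(x_i)+\sigma Z_i,\qquad Z_i\overset{\rm iid}{\sim}N(0,1),\qquad i=1,\dots,n, \tag{1}$$
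with design points on a grid in $[0,1]^d$. If $f$ has Hölder regularity $\beta<d/2$, the following statements hold up to logarithmic factors.

- (a) An estimator can be spatially adaptive for $f$ and have rate $n^{-1/2}\vee n^{-2\beta/d}$ for $\sigma^2$.
- (b) A posterior can have the same rate for $\sigma^2$ and adapt to the *global* regularity of $f$.
- (c) The best rate for $\sigma^2$ among spatially adaptive posteriors is the polynomially slower $n^{-2\beta/(2\beta+d)}$.

The lower bound in (c), stated precisely in Theorem 1, is our main result. The prior is arbitrary. It may depend on $n$, on $\beta$ and on the design, it may couple $f$ and $\sigma$ in any way, and it may be built specifically for these two losses.

The closest negative results that we know restrict the prior. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) exhibit particular adaptive priors that bias the posterior of a functional. The examples of Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014) concern priors that are not tailored to the sampling scheme or to the functional. Finocchio and Schmidt-Hieber (2020) prove inconsistency for the variance in a Gaussian sequence model when the means have an i.i.d. prior, and restore consistency by a Gaussian scale mixture. Changing the prior is also the remedy in Hahn, Carvalho, Puelz and He (2018) and Ray and van der Vaart (2020). The lower bound of Hoffmann et al. (2015) does hold for all priors, but it limits the decay of the posterior mass outside a ball, rather than the radius of the ball. Here the radius itself is suboptimal, and no change of prior helps.

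The rate in (c) has a history. Hall and Carroll (1989) obtained it for variance estimators based on residuals. Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) showed that difference-based estimators do better. Above the threshold $\beta=d/2$ the distinction disappears, and Bernstein–von Mises theorems for $\sigma$ are available (de Jonge and van Zanten, 2013).

The proof has two steps.

- (i) A spatially adaptive posterior must discard a rough signal lying slightly below the estimation threshold, even when its total energy is easy to measure. The reason is that the signal could be absent from a few small windows without the data revealing it, and these windows could be anywhere.
- (ii) A posterior that discards a signal must attribute its energy to the noise. This is evident if $\sigma$ has a diffuse prior independent of $f$. For an arbitrary prior, we follow the logarithm of the marginal likelihood around a closed path of sampling distributions. If the posterior were accurate for $\sigma$ along the path, the increments would not sum to zero.

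The random bumps in (i) are a classical device for lower bounds on functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Step (ii) is an approximate, stochastic form of the cyclical monotonicity of gradients of convex functions (Rockafellar, 1966).

Section 2 states the results and gives three examples. Section 3 discusses their scope. Proofs are in the appendices.

## 2. Spatial adaptation with unknown noise level

Fix $L\ge2$ and $0<\beta<\bar\beta$. We write $|\cdot|$ for the maximum norm on $[0,1]^d$ and for the Euclidean norm of other vectors and matrices of fixed size. For $y=(y_1,\dots,y_n)$, let $\|y\|^2=\sum_i|y_i|^2$ and $\|y\|_n^2=\|y\|^2/n$. Functions are identified with their values at the design points when these norms are used. The symbols $\lesssim$ and $\asymp$ hide constants that depend neither on $n$ nor on the prior. Put
$$\epsilon_{n,\alpha}=n^{-\alpha/(2\alpha+d)},\qquad \delta^*_{n,\beta}=n^{-1/2}\vee n^{-2\beta/d}.$$

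A function $f$ is *$\alpha$-smooth at $x$* if there is a polynomial $P$ of degree less than $\alpha$ such that
$$|f(y)-P(y)|\le L|y-x|^\alpha\quad\text{for all }y\in[0,1]^d.$$
The Hölder class $\mathscr F_\beta$ consists of the functions bounded by $L$ that are $\beta$-smooth at every point. We denote the true parameter by $(f,\sigma)$ and a draw from the posterior by $(g,s)$.

**Definition 1.** Let $\mathscr A_n(f,M)$ be the set of $g$ such that
$$|g(x_i)-f(x_i)|\le M\epsilon_{n,\alpha}$$
for every $i$ and every $\alpha\in[\beta,\bar\beta]$ for which $f$ is $\alpha$-smooth at $x_i$. A sequence of posteriors is *spatially adaptive up to the factor $M_n$* if
$$\sup_{f\in\mathscr F_\beta,\ 1\le\sigma\le2}\mathbb E_{f,\sigma}\,\Pi_n\big(g\notin\mathscr A_n(f,M_n)\mid Y\big)\to0 .$$

This is contraction in a locally weighted supremum norm, of the kind used by Ročková and Rousseau (2024). The interval $[\beta,\bar\beta]$ may be arbitrarily short.

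For the lower bounds, the deterministic design need only satisfy the following condition, which allows repeated points.

**(D)** There is $c_*>0$ such that, for large $n$, every cube in $[0,1]^d$ of side $h\ge n^{-1/(\beta+d)}$ contains between $c_*nh^d$ and $nh^d/c_*$ design points.

The factor $M_n$ and the remaining posterior mass $\eta_n$ are subject to the following condition.

**(T)** We have $\log n\le M_n=n^{o(1)}$. If $\beta<d/4$, then $\eta_n\to0$. If $d/4\le\beta<d/2$, then $\eta_n=O(n^{-1/4})$.

**Theorem 1.** *Let $\beta<d/2$ and assume* (D) *and* (T). *Let $\Pi_n$ be any priors in model* (1) *such that*
$$\sup_{f\in\mathscr F_\beta,\ 1\le\sigma\le2}\mathbb E_{f,\sigma}\,\Pi_n\big(g\notin\mathscr A_n(f,M_n)\ \text{ or }\ |s^2-\sigma^2|>\delta_n\mid Y\big)\le\eta_n .$$
*Then, for a constant $C=C(\beta,d)$ and all large $n$,*
$$\delta_n\ge M_n^{-C}\,n^{-2\beta/(2\beta+d)}.$$

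For $\beta<d/4$ the hypothesis is the usual notion of posterior contraction. For larger $\beta$, condition (T) asks less than the usual passage from a contraction rate $\delta_n$ to the squared risk of the posterior mean, which requires $\eta_n=O(\delta_n^2)$.

The next theorem shows that the exponent is sharp, and that the loss arises only when one requires both a posterior and spatial adaptation.

**Theorem 2.** *Let $n=2^{Jd}$ and let the design points be the centres of the dyadic cubes of side $2^{-J}$. Put $M_n=(\log n)^2$. There are estimators $(\hat f,\hat\sigma)$ and priors $\Pi_n^{(1)},\Pi_n^{(2)}$, not depending on $\beta$ or $L$, with the following properties. For each $\beta<\bar\beta\wedge(d/2)$, uniformly over $f\in\mathscr F_\beta$ and $1\le\sigma\le2$:*

- (i) *$\ \mathbb P_{f,\sigma}\big(\hat f\notin\mathscr A_n(f,M_n)\text{ or }|\hat\sigma^2-\sigma^2|>M_n\delta^*_{n,\beta}\big)=O(1/n)$;*
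- (ii) *$\ \mathbb E_{f,\sigma}\Pi_n^{(1)}\big(g\notin\mathscr A_n(f,M_n)\text{ or }|s^2-\sigma^2|>M_n\epsilon^2_{n,\beta}\mid Y\big)=O(1/n)$;*
- (iii) *$\ \mathbb E_{f,\sigma}\Pi_n^{(2)}\big(\|g-f\|_n>M_n\epsilon_{n,\beta}\text{ or }|s^2-\sigma^2|>M_n\delta^*_{n,\beta}\mid Y\big)=O(1/n)$.*

**Example 1** (Replicated observations). Suppose that each grid point is observed twice. The estimator of Theorem 2(i), applied to the pair averages with the obvious rescaling, is spatially adaptive. The differences within pairs do not involve $f$, and they estimate $\sigma^2$ at rate $n^{-1/2}$ for every $\beta$. Theorem 1 still applies. For Lipschitz functions of ten variables, no posterior that is spatially adaptive up to logarithms can contract at $\sigma^2$ faster than $n^{-1/6}$, up to logarithms. In particular, no such posterior satisfies a Bernstein–von Mises theorem for $\sigma^2$ uniformly over the class.

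Theorem 1 is a special case of a result for vector responses. Let
$$Y_i=f(x_i)+\Sigma^{1/2}Z_i,\qquad Z_i\overset{\rm iid}{\sim}N_q(0,I), \tag{2}$$
with $\mathscr F_\beta$ and $\mathscr A_n$ defined as before for $\mathbb R^q$-valued functions. A posterior draw is now denoted by $(g,\Gamma)$. Let $\mathscr S$ be a set of positive definite matrices. Let $\psi$ be a twice continuously differentiable real function of a positive definite matrix, with nonzero gradient at some interior point of $\mathscr S$.

**Theorem 3.** *Let $\beta<d/2$ and assume* (D) *and* (T). *Let $\Pi_n$ be any priors in model* (2). *Suppose that, for all $f\in\mathscr F_\beta$ and $\Sigma\in\mathscr S$, the event*
$$g\in\mathscr A_n(f,M_n),\qquad |\Gamma-\Sigma|\le M_n\epsilon^2_{n,\beta},\qquad|\psi(\Gamma)-\psi(\Sigma)|\le\delta_n \tag{3}$$
*has expected posterior probability at least $1-\eta_n$. Then $\delta_n\ge M_n^{-C}\epsilon^2_{n,\beta}$ for all large $n$, with $C=C(\beta,d)$.*

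Thus a spatially adaptive posterior that attains the rate $\epsilon_{n,\beta}^2$ for $\Sigma$ cannot do polynomially better for any nondegenerate smooth function of $\Sigma$.

**Example 2** (Treatment effects). Consider a treatment $T_i$ and an outcome $V_i$ satisfying
$$T_i=m(x_i)+\varepsilon_i,\qquad V_i=\tau T_i+h(x_i)+\varepsilon_i',$$
with independent centred Gaussian errors. This is model (2) with $f=(m,\tau m+h)$ and $\tau=\Sigma_{12}/\Sigma_{11}$. On a grid, the variance estimator of Theorem 2(i), applied to $T$, $V$ and $T+V$, estimates $\tau$ at rate $\delta^*_{n,\beta}$ up to logarithms. A posterior satisfying the first two conditions in (3) is limited to $\epsilon^2_{n,\beta}$. If the two error variances are known, the second condition is superfluous. The conclusion covers priors under which $h$ depends on $m$, a common way of reducing the confounding caused by regularization.

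**Example 3** (Density estimation). The first step of the proof has a consequence for $n$ i.i.d. observations $X^{(n)}$ from a density on $[0,1]^d$. Define $\mathscr A_n(f,M)$ with almost every $x$ in place of the design points.

**Proposition 1.** *Let $\log n\le M_n=n^{o(1)}$, and let $\Pi_n$ be any priors on densities. Suppose that, uniformly over the densities $f\in\mathscr F_\beta$,*
$$\mathbb E_f\,\Pi_n\Big(g\notin\mathscr A_n(f,M_n)\ \text{ or }\ \Big|\int g^2-\int f^2\Big|>\delta_n\ \Big|\ X^{(n)}\Big)\to0 .$$
*Then $\delta_n\ge M_n^{-C}\epsilon^2_{n,\beta}$ for all large $n$.*

The minimax rate for $\int f^2$ is $n^{-1/2}\vee n^{-4\beta/(4\beta+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995), which is polynomially faster when $\beta<d/2$. The proof of Proposition 1 applies to any spatially adaptive density estimator plugged into the functional. By contrast, Theorem 2(i) shows that Theorem 1 has no counterpart for general estimators.

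## 3. Final remarks

In model (1), adaptation by a posterior is strictly more demanding than adaptation by an estimator. An estimator can discard a weak signal when it reconstructs $f$ and still allow for that signal when it estimates $\sigma$. A posterior obtains both answers from one marginal likelihood, which ties them together. The prior of Theorem 2(iii) keeps the variance accurate by letting the draws of $g$ carry the energy of the weak signal. Theorem 1 shows that this accuracy costs spatial adaptation, however it is obtained.

Some questions remain open. For $d/4\le\beta<d/2$, we do not know whether $\eta_n\to0$ would suffice in (T). The upper and lower bounds agree in the power of $n$, but we have not determined the power of the logarithm. The lower bounds also concern the whole posterior distribution: they do not exclude a spatially adaptive posterior mean whose posterior spread is too large at the smooth points of $f$.

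## Appendix A. Proof of Theorems 1 and 3

We prove Theorem 3 by deriving a contradiction for each large $n$ with $\delta_n<M_n^{-C}\epsilon_{n,\beta}^2$. When $q=1$ and $\psi(\Sigma)=\Sigma$, the third condition in (3) implies the second for such $n$. The same argument therefore proves Theorem 1.

We use two standard facts about a standard Gaussian vector $\gamma$ (Boucheron, Lugosi and Massart, 2013). First, $\operatorname{Var}H(\gamma)\le\mathbb E\|\nabla H(\gamma)\|^2$. Second, if $H$ is $1$-Lipschitz, then $\mathbb P(|H-\mathbb EH|>x)\le2e^{-x^2/2}$. Integrating this tail bound gives, for any event $B$ with $\mathbb P(B)\le2\eta\le1/2$,
$$\mathbb E\big[|H-\mathbb EH|\,\mathbf 1_B\big]\lesssim\tilde\eta,\qquad\text{where }\ \tilde\eta:=\eta\sqrt{\log(1/\eta)}. \tag{A.1}$$

### A.1. A discarded signal is attributed to the noise

Put $\tilde\psi(\Omega)=\psi(\Omega^{-1})$. Starting at an interior point of $\mathscr S$ where the gradient of $\psi$ is nonzero, solve
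$$\dot\Sigma_r=\nabla\tilde\psi(\Omega_r),\qquad\Omega_r:=\Sigma_r^{-1},\qquad0\le r\le r_0 .$$
For small $r_0>0$ this is a $C^2$ curve in $\mathscr S$, and
$$\frac{d}{dr}\psi(\Sigma_r)=-\operatorname{tr}(\dot\Sigma_r\Omega_r\dot\Sigma_r\Omega_r)\le-c<0. \tag{A.2}$$
In particular $\Omega_{r_0}\ne\Omega_0$. Fix a unit vector $\mathbf e$ with $\mathbf e^\top(\Omega_{r_0}-\Omega_0)\mathbf e\neq0$. By Taylor's formula, for $\Gamma$ near $\Sigma_r$,
$$\operatorname{tr}\{(\Gamma^{-1}-\Omega_r)\dot\Sigma_r\}=\psi(\Gamma)-\psi(\Sigma_r)+O(|\Gamma-\Sigma_r|^2). \tag{A.3}$$

Let $F=(F_1,\dots,F_n)$ be a random signal, independent of $Z$, with $F_i\in[-1,1]\,\mathbf e$. Assume that $F$ is the image of a standard Gaussian vector under a $1$-Lipschitz map, and write $a^2=\mathbb E\|F\|_n^2$. Matrices act on $(\mathbb R^q)^n$ componentwise. For $t\in\{0,1\}$ and $r\in[0,r_0]$, set
$$Y_r^t=tF+\Sigma_r^{1/2}Z,$$
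$$K_r=\{(g,\Gamma):\ \|g\|_n\le R,\ |\Gamma-\Sigma_r|\le\kappa,\ |\psi(\Gamma)-\psi(\Sigma_r)|\le\delta\}.$$

**Lemma 1.** *There is $c_0>0$ such that the following holds whenever $0<\delta\le\kappa\le c_0$, $R>0$ and $0<\eta\le1/4$. If a prior $\Pi$ satisfies $\mathbb E\,\Pi(K_r^c\mid Y_r^t)\le\eta$ for all $r$ and $t$, then*
$$a^2\lesssim\delta+\kappa^2+R^2+\frac{\kappa+R\tilde\eta}{\delta\sqrt n}. \tag{A.4}$$

*Proof.* **Step 1: a potential.** Write $S(y)=\sum_iy_iy_i^\top$. The log-likelihood has the form
$$\log p_{g,\Gamma}(y)=\langle\Gamma^{-1}g,y\rangle-\tfrac12\operatorname{tr}\{\Gamma^{-1}S(y)\}+c(g,\Gamma).$$
Let $S_r^t=\mathbb ES(Y_r^t)=n\Sigma_r+tna^2\mathbf e\mathbf e^\top$, and define
$$m_r(y)=\int_{K_r}p_{g,\Gamma}(y)\,d\Pi,$$
$$\Psi_r^t(y)=\log\int_{K_r}\exp\Big\{\langle\Gamma^{-1}g,y\rangle-\tfrac12\operatorname{tr}(\Gamma^{-1}S_r^t)+c(g,\Gamma)\Big\}\,d\Pi .$$
The hypothesis implies $\Pi(K_r)>0$, so $\Psi_r^t$ is finite. Its gradient and Hessian are the mean and covariance of $\Gamma^{-1}g$ under a probability measure on $K_r$. Hence
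$$\|\nabla\Psi_r^t\|\lesssim\sqrt nR,\qquad\nabla^2\Psi_r^t\succeq0,\qquad\operatorname{tr}\nabla^2\Psi_r^t\lesssim nR^2. \tag{A.5}$$
Gaussian integration by parts then gives
$$\Big|\frac{d}{d\rho}\mathbb E\Psi_r^t(Y_\rho^t)\Big|=\frac12\Big|\mathbb E\operatorname{tr}\big\{(I_n\otimes\dot\Sigma_\rho)\nabla^2\Psi_r^t(Y_\rho^t)\big\}\Big|\lesssim nR^2. \tag{A.6}$$

Put $\Phi_r^t=\mathbb E\Psi_r^t(Y_r^t)$ and $G_r=\Phi_r^1-\Phi_r^0$. On $K_r$ we have $|\Gamma^{-1}-\Omega_r|\lesssim\kappa$. Together with (A.5) and $\mathbb E\|F\|\le\sqrt n\,a$, this yields
$$G_r=-\tfrac12na^2\,\mathbf e^\top\Omega_r\mathbf e+O(na^2\kappa+nRa). \tag{A.7}$$
We shall show that accuracy of the posterior forces $G_r$ to be nearly constant in $r$.

**Step 2: comparison of neighbouring points.** By (A.2), we can divide $[0,r_0]$ into equal intervals of length $\asymp\delta$ so that $K_r\cap K_{r'}=\varnothing$ for neighbouring division points $r,r'$. Fix such a pair, in either order, and fix $t$.

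Write $Y=Y_r^t$ and $\Delta=S(Y)-S_r^t$. The Gaussian variance inequality gives $\mathbb E|\Delta|^2\lesssim\mathbb E\|Y\|^2\lesssim n$. For $\rho\in\{r,r'\}$,
$$S(Y)-S_\rho^t=\Delta+n(\Sigma_r-\Sigma_\rho)=\Delta+n(r-\rho)\dot\Sigma_r+O(n\delta^2).$$
On $K_\rho$ we have $|\Gamma-\Sigma_r|\lesssim\kappa$ and $|\psi(\Gamma)-\psi(\Sigma_r)|\lesssim\delta$. By (A.3), uniformly on $K_\rho$,
$$\big|\operatorname{tr}\{(\Gamma^{-1}-\Omega_r)(S(Y)-S_\rho^t)\}\big|\lesssim U:=\kappa|\Delta|+n\delta(\delta+\kappa^2).$$
Consequently
$$\log m_\rho(Y)=\Psi_\rho^t(Y)-\tfrac12\operatorname{tr}\{\Omega_r(S(Y)-S_\rho^t)\}+O(U).$$
Subtracting the two cases, we obtain $\log m_{r'}(Y)-\log m_r(Y)=X+O(U)$, where
$$X=\Psi_{r'}^t(Y)-\Psi_r^t(Y)+\tfrac n2\operatorname{tr}\{\Omega_r(\Sigma_{r'}-\Sigma_r)\}.$$

The event $E=\{\Pi(K_r\mid Y)\ge1/2\}$ has probability at least $1-2\eta$. On $E$ we have $m_{r'}(Y)\le m_r(Y)$, because the two sets are disjoint, and so $X\lesssim U$. By (A.5), $X$ is an $O(\sqrt nR)$-Lipschitz function of a standard Gaussian vector. Hence (A.1) gives
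$$\mathbb P(E)\,\mathbb EX=\mathbb E[X\mathbf 1_E]+\mathbb E[(X-\mathbb EX)\mathbf 1_{E^c}]\lesssim\mathbb EU+\sqrt nR\tilde\eta .$$
By (A.6), $\mathbb E\Psi_{r'}^t(Y)=\Phi_{r'}^t+O(n\delta R^2)$. Since $\mathbb P(E)\ge1/2$, we conclude that
$$\Phi_{r'}^t-\Phi_r^t+\tfrac n2\operatorname{tr}\{\Omega_r(\Sigma_{r'}-\Sigma_r)\}\lesssim\mathcal E, \tag{A.8}$$
where $\mathcal E=n\delta(\delta+\kappa^2+R^2)+\sqrt n(\kappa+R\tilde\eta)$.

**Step 3: closing the path.** Add (A.8) for $(r,r',t)$ to (A.8) for $(r',r,1-t)$. The two trace terms sum to $O(n\delta^2)$. Using both values of $t$, we get $|G_{r'}-G_r|\lesssim\mathcal E$. Summation along the division gives $|G_{r_0}-G_0|\lesssim\mathcal E/\delta$. By (A.7) and the choice of $\mathbf e$,
$$a^2\lesssim\frac{\mathcal E}{n\delta}+a^2\kappa+Ra .$$
For small $c_0$, the term $a^2\kappa$ is absorbed on the left. The term $Ra$ is at most a small multiple of $a^2$ plus a multiple of $R^2$. This proves (A.4). ∎

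### A.2. A spatially adaptive posterior discards a signal

Write $M=M_n$ and $\epsilon=\epsilon_{n,\beta}$. We may assume $\eta_n\ge1/n$. Let $A=M^{C_0}$, where $C_0=C_0(\beta,d)$ is a large constant. Choose reciprocals of integers $h<w$ with
$$h\asymp n^{-1/(2\beta+d)}A^{-1},\qquad w\asymp n^{-1/(2\beta+d)}A^{2\beta/d+1/2}.$$
Partition $[0,1]^d$ into *cells* of side $h$ and, separately, into *windows* of side $w$.

Define $\alpha$ by $w^\alpha=h^\beta$. Then $\alpha>\beta$ and $\alpha\to\beta$, so $\alpha\le\bar\beta$ for large $n$. Put $b=c_1h^\beta$ for a small constant $c_1$. Since $nw^{2\alpha+d}=nh^{2\beta}w^d\asymp A^{d/2}$,
$$\epsilon_{n,\alpha}=w^\alpha(nw^{2\alpha+d})^{-\alpha/(2\alpha+d)}\lesssim bA^{-\beta d/(4\beta+2d)}.$$
For $C_0$ large enough, it follows that
$$M\epsilon_{n,\alpha}\le b/M. \tag{A.9}$$

Let $\varphi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $\varphi_j$ be its rescaling to the $j$th cell. Put $\xi_j=\sin\gamma_j$, with $\gamma_j$ independent standard normal variables. For a set $H$ of windows, let $H^*$ be the set of cells within distance $w$ of a window in $H$. Define
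$$f_{\xi,H}=b\sum_{j\notin H^*}\xi_j\varphi_j\,\mathbf e .$$

For small $c_1$, all these functions belong to $\mathscr F_\beta$. If $x$ lies in a window of $H$, then $f_{\xi,H}$ vanishes within distance $w$ of $x$, and it is bounded everywhere by $b\le Lw^\alpha$. It is therefore $\alpha$-smooth at $x$, with $P=0$.

The signal $F=(f_{\xi,\varnothing}(x_i))_{i\le n}$ meets the assumptions of Lemma 1. Indeed, by (D), its Lipschitz constant as a function of $\gamma$ is $O((nb^2h^d)^{1/2})=o(1)$. Also by (D),
$$a\asymp b\asymp\epsilon A^{-\beta}.$$

**Lemma 2.** *Under the assumptions of Theorem 3, there is $R\lesssim a/M$ such that, for all large $n$ and all $r$ and $t$,*
$$\mathbb E\,\Pi_n(\|g\|_n>R\mid Y_r^t)\le9\eta_n .$$

*Proof.* For $t=0$ the true function is zero, hence $\alpha$-smooth everywhere, and the claim follows from (A.9).

Let $t=1$. Denote by $Q_H$ the law of the data under $(f_{\xi,H},\Sigma_r)$, averaged over $\xi$. Thus $Y_r^1$ has law $Q_\varnothing$. Put $N=\lceil M^4A^{2\beta}\rceil$ and $p=\lceil\log n\rceil$, and suppose that $|H|\le N$.

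Under both $Q_H$ and $Q_\varnothing$, the data in different cells are independent. Therefore
$$\frac{dQ_\varnothing}{dQ_H}=\prod_{j\in H^*}\Lambda_j,\qquad\Lambda_j=\mathbb E_\xi\exp(\xi_j\nu_jU_j-\xi_j^2\nu_j^2/2).$$
Here the $U_j$ are independent standard normal variables under $Q_H$, and
$$\nu_j^2=b^2\,\mathbf e^\top\Omega_r\mathbf e\sum_i\varphi_j(x_i)^2\lesssim A^{-2\beta-d}.$$
Take independent copies $\xi^{(1)},\dots,\xi^{(p)}$ of $\xi_j$. Then
$$Q_H\Lambda_j^p=\mathbb E\exp\Big(\nu_j^2\sum_{k<l}\xi^{(k)}\xi^{(l)}\Big)\le\exp(\nu_j^4p^4/8),$$
by Hoeffding's lemma, since the exponent is centred and bounded in absolute value by $\nu_j^2p^2/2$. As $|H^*|\lesssim N(w/h)^d$,
$$p^3\sum_{j\in H^*}\nu_j^4\lesssim M^3\cdot M^4A^{2\beta}\cdot A^{2\beta+3d/2}\cdot A^{-4\beta-2d}=M^7A^{-d/2}.$$
This tends to zero if $C_0>14/d$. For large $n$, the likelihood ratio then has $L^p(Q_H)$-norm at most $e^{1/8}$. By Hölder's inequality, every statistic $\phi$ with values in $[0,1]$ satisfies
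$$Q_H\phi\le\eta_n\quad\Longrightarrow\quad Q_\varnothing\phi\le e^{1/8}\eta_n^{1-1/p}\le4\eta_n. \tag{A.10}$$

Let $B(g)$ be the set of windows that contain a design point at which $|g|>b/M$. By spatial adaptation and (A.9),
$$Q_H\,\Pi_n(B(g)\cap H\ne\varnothing\mid Y)\le\eta_n.$$
By (A.10), the same expectation under $Q_\varnothing$ is at most $4\eta_n$.

Now average over sets $H$ formed by drawing $N$ windows independently and uniformly. If $B(g)$ contains a fraction at least $1/N$ of the windows, it meets $H$ with probability at least $1/2$. Under $Q_\varnothing$, the expected posterior probability that $B(g)$ is this large is therefore at most $8\eta_n$.

Outside a further event of expected posterior probability $\eta_n$, we have $\max_i|g(x_i)|\le b+M\epsilon$. On the complement of both events, (D) gives
$$\|g\|_n^2\lesssim\frac{b^2}{M^2}+\frac{M^2\epsilon^2}{N}\lesssim\frac{a^2}{M^2}.\qquad∎$$

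### A.3. Conclusion

Let $C=2\beta C_0+2$ and suppose that $\delta_n<M^{-C}\epsilon^2$. Set
$$\delta=a^2/M,\qquad\kappa=M\epsilon^2,\qquad\eta=10\eta_n.$$
For large $n$ we have $\delta_n\le\delta\le\kappa\le c_0$ and $\eta\le1/4$. By (3) and Lemma 2, the hypothesis of Lemma 1 holds. Divide (A.4) by $a^2$, and use $a=\epsilon n^{o(1)}$ and $R\lesssim a/M$. This gives
$$1\lesssim\frac1M+n^{o(1)}\Big(\epsilon^2+\frac1{\sqrt n\,\epsilon^2}+\frac{\tilde\eta}{\sqrt n\,\epsilon^3}\Big).$$

Since $\beta<d/2$, we have $\epsilon\ge n^{-1/4+c}$ for some $c>0$. The first two terms in the bracket therefore tend to zero polynomially, and so does the third if $\eta_n=O(n^{-1/4})$. If $\beta<d/4$, then $\epsilon\ge n^{-1/6+c}$, and the third term tends to zero polynomially because $\tilde\eta$ is bounded. In either case the right-hand side tends to zero, a contradiction. ∎

## Appendix B. Proof of Theorem 2

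Write $\ell=\log n$, $\epsilon=\epsilon_{n,\beta}$, $\delta^*=\delta^*_{n,\beta}$ and $\chi(x)=x-1-\log x$.

**A basis.** We use a discrete version of the piecewise polynomial bases of Alpert (1993). Let $\mathcal V_j\subset\mathbb R^n$ consist of the restrictions to the grid of functions that are polynomials of degree less than $\bar\beta$ on each dyadic cube of side $2^{-j}$. Choose $J'=J-O(1)$ with $\dim\mathcal V_{J'-1}\le n/2$. Set
$$\mathcal W_0=\mathcal V_0,\qquad\mathcal W_j=\mathcal V_j\ominus\mathcal V_{j-1}\quad(0<j<J'),\qquad\mathcal W_{J'}=\mathbb R^n\ominus\mathcal V_{J'-1}.$$
Their dimensions satisfy $D_j\lesssim2^{jd}$ and $D_{J'}\ge n/2$.

The space $\mathcal W_j$ has an orthonormal basis of vectors $u_\lambda$, each supported in a dyadic cube of side $2^{1-j}\wedge1$, with a bounded number of vectors per cube. For $j\ge1$ they are orthogonal to the polynomials of degree less than $\bar\beta$. By equivalence of norms on polynomials,
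$$\max_i|u_\lambda(x_i)|\lesssim(2^{jd}/n)^{1/2}.$$
The constant is uniform: the bound is trivial on cubes with boundedly many points, and follows from convergence of Riemann sums on the others.

In this basis the data are $W_\lambda=\theta_\lambda+\sigma Z_\lambda$, with independent standard normal $Z_\lambda$. If $f\in\mathscr F_\beta$ is $\alpha$-smooth at a point of the cube supporting $u_\lambda$, then $|\theta_\lambda|\lesssim\sqrt n\,2^{-j(\alpha+d/2)}$. In particular, for a constant $C_1$,
$$|\theta_\lambda|\le B_j:=C_1\sqrt n\,2^{-j(\beta+d/2)},\qquad\sum_jD_j(1\wedge B_j^2)\lesssim n\epsilon^2. \tag{B.1}$$

Suppose that the coefficients $\vartheta_\lambda$ of $g$ satisfy
$$|\vartheta_\lambda-\theta_\lambda|\lesssim\sqrt\ell\ \text{ for all }\lambda,\qquad\vartheta_\lambda=0\ \text{ whenever }|\theta_\lambda|\le1. \tag{B.2}$$
If $f$ is $\alpha$-smooth at $x_i$, then
$$|g(x_i)-f(x_i)|\lesssim\sqrt\ell\sum_j\big\{(2^{jd}/n)^{1/2}\wedge2^{-j\alpha}\big\}\lesssim\sqrt\ell\,\epsilon_{n,\alpha},$$
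uniformly over $\alpha\in[\beta,\bar\beta]$. Thus (B.2) implies $g\in\mathscr A_n(f,\ell^2)$ for large $n$.

Let $\hat t_j$ be the average of $W_\lambda^2$ over level $j$. Gaussian and chi-square tail bounds give an event of probability $1-O(1/n)$ on which $\max_\lambda|Z_\lambda|\le2\sqrt\ell$ and
$$-\ell D_j^{-1/2}\lesssim\hat t_j-\sigma^2\lesssim B_j^2+\ell D_j^{-1/2}\quad\text{for all }j, \tag{B.3}$$
$$\big|\|Z\|_n^2-1\big|\lesssim\sqrt{\ell/n},\qquad\Big|\sum_{|\theta_\lambda|\le1}\theta_\lambda Z_\lambda\Big|\lesssim\sqrt{\ell n}\,\epsilon. \tag{B.4}$$
We work on this event.

**Proof of (i).** Keep the coefficients with $|W_\lambda|>5\sqrt\ell$ and set the others to zero. The resulting $\hat f$ satisfies (B.2). Take $\hat\sigma^2=\hat t_{J'}$. By (B.3), its error is $O(\ell\delta^*)$.

**Proof of (ii).** We use a spike-and-slab prior, as in Hoffmann et al. (2015). Let $s^2$ be uniform on $[1/2,5]$. Independently, let each $\vartheta_\lambda$ be uniform on $[-n,n]$ with probability $n^{-30}$, and zero otherwise.

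Given $s$, the coefficients are independent under the posterior, and the odds of $\vartheta_\lambda\ne0$ are of order $n^{-31}\exp\{W_\lambda^2/(2s^2)\}$. These odds are $O(n^{-6})$ if $|\theta_\lambda|\le1$, and at least of order $n^9$ if $|W_\lambda|\ge20\sqrt\ell$. Given that it is nonzero, $\vartheta_\lambda$ has the $N(W_\lambda,s^2)$ distribution truncated to $[-n,n]$. Hence (B.2) has posterior probability $1-O(1/n)$.

Under (B.2), put $\hat s^2=\|Y-g\|_n^2$. Split the coordinates according to whether $|\theta_\lambda|>1$. By (B.1) and (B.4),
$$|\hat s^2-\sigma^2|\lesssim\ell\epsilon^2+\sqrt{\ell/n}.$$
Given $g$, the posterior density of $s^2$ on $[1/2,5]$ is proportional to $\exp\{-n\chi(\hat s^2/s^2)/2\}$. It gives mass $1-O(1/n)$ to a set on which $|s^2-\hat s^2|\lesssim\sqrt{\ell/n}$. Since $\epsilon^2\ge n^{-1/2}$, claim (ii) follows.

**Proof of (iii).** We use a Gaussian scale mixture at each level; compare Finocchio and Schmidt-Hieber (2020). Let $s^2$ be uniform on $[1/2,5]$ and put $t_{J'}=s^2$. Given $s$, let $t_j$, $j<J'$, be independent and uniform on $[s^2,s^2+n^2]$. Given these, let the coefficients at level $j$ be independent $N(0,v_j)$ variables, where $v_j=t_j-s^2$. The marginal likelihood is $\prod_jL_j(t_j)$, with
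$$L_j(t)=\exp\{-D_j(\log t+\hat t_j/t)/2\}.$$
Increasing $t\ge1/2$ by at most $1/n$ reduces $L_j(t)$ by at most a factor $e$.

We first treat the variance. Let $\bar L_j=\max_{t\ge1/2}L_j(t)$ and $t_j^*=\hat t_j\vee\sigma^2$. By (B.3),
$$\log\frac{\bar L_j}{L_j(t_j^*)}\lesssim D_j(\sigma^2-\hat t_j)_+^2\lesssim\ell^2,\qquad\log\frac{\bar L_{J'}}{L_{J'}(s^2)}\asymp n(s^2-\hat t_{J'})^2 .$$
Consider the set where $s^2\in[\sigma^2-1/n,\sigma^2]$ and $t_j\in[t_j^*,t_j^*+1/n]$ for all $j<J'$. It has prior mass at least $\exp\{-O(\ell^2)\}$. Integrating over it shows that the normalizing constant of the posterior is at least
$$\exp\{-O(\ell^3n\delta^{*2})\}\prod_j\bar L_j.$$
With posterior probability $1-O(1/n)$, we therefore have
$$|s^2-\sigma^2|\lesssim\ell^{3/2}\delta^*. \tag{B.5}$$

Now condition on a value of $s$ satisfying (B.5), and put $z_j=\hat t_j\vee s^2$. For $t\ge s^2$,
$$L_j(t)/L_j(z_j)\le\exp\{-D_j\chi(z_j/t)/2\}.$$
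Comparison with the interval $[z_j,z_j+1/n]$ shows that, with posterior probability $1-O(1/n)$,
$$D_j\,\chi(z_j/t_j)\le12\ell\quad\text{for all }j<J'.$$
This implies $\hat t_j/t_j\lesssim\ell$. If moreover $B_j\le1$ and $D_j\ge\ell^2$, then $\hat t_j\lesssim1$, and (B.3) and (B.5) give
$$v_j\lesssim|\hat t_j-s^2|+\sqrt{\ell/D_j}\lesssim\ell^{3/2}(B_j^2+D_j^{-1/2}).$$
Here we used $\delta^*\lesssim B_j^2+D_j^{-1/2}$. At the last level, $v_{J'}=0$.

Given all the variances, $\vartheta_\lambda$ is normal with mean $v_jW_\lambda/t_j$ and variance $s^2v_j/t_j$. With probability $1-O(1/n)$, all coefficients lie within $2\sqrt\ell$ standard deviations of their means. The squared error at any level $j<J'$ is then at most a constant times
$$D_j\hat t_j/t_j^2+\ell D_j\lesssim\ell D_j.$$
At a level with $B_j\le1$ and $D_j\ge\ell^2$, including the last, it is at most a constant times
$$D_jB_j^2+\ell D_jv_j\lesssim\ell^{5/2}\big(D_jB_j^2+\sqrt{D_j}\big).$$
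Summing over the levels and using (B.1),
$$\|g-f\|^2\lesssim\ell^{5/2}(n\epsilon^2+\sqrt n)+\ell^4\lesssim\ell^{5/2}n\epsilon^2 .$$
Together with (B.5), this proves (iii). ∎

## Appendix C. Proof of Proposition 1

Use $h,w,b,N,p$ and $H^*$ from Section A.2. Now let $\varphi$ be a nonzero smooth function supported in $(0,1)^d$, with $|\varphi|\le1$ and $\int\varphi=0$. Let the $\xi_j$ be independent uniform signs, and put
$$f_{\xi,H}=1+b\sum_{j\notin H^*}\xi_j\varphi_j.$$
Let $Q_H$ be the law of the sample averaged over $\xi$. Then
$$\frac{dQ_\varnothing}{dQ_H}=\mathbb E_\xi\prod_{i=1}^n\Big(1+b\sum_{j\in H^*}\xi_j\varphi_j(X_i)\Big).$$
This ratio involves only the observations in the cells of $H^*$, so it has the same law under $Q_H$ as under uniform sampling. By the inequality $1+x\le e^x$, its $p$th moment is at most
$$\prod_{j\in H^*}\mathbb E\exp\Big(n\int\Big\{\prod_{k=1}^p(1+b\xi_j^{(k)}\varphi_j)-1\Big\}\Big).$$
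Each exponent is centred. The terms linear in $b$ integrate to zero and $pb\to0$, so each exponent is bounded in absolute value by $nh^dp^2b^2\lesssim p^2A^{-2\beta-d}$. Hoeffding's lemma therefore gives (A.10) as before.

The rest of the proof of Lemma 2 applies to $g-1$, with essential suprema over windows in place of maxima over design points. It shows that $\int(g-1)^2\lesssim b^2/M^2$ with expected posterior probability tending to one under $Q_\varnothing$. On that event,
$$\int f_{\xi,\varnothing}^2-\int g^2=b^2\int\varphi^2-\int(g-1)^2\gtrsim b^2 .$$
Hence $\delta_n\gtrsim b^2\asymp M^{-2\beta C_0}\epsilon_{n,\beta}^2$ for all large $n$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24.

Belitser, E. and Ghosal, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Ann. Statist.* 31.

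Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

de Jonge, R. and van Zanten, H. (2013). Semiparametric Bernstein–von Mises for the error standard deviation. *Electron. J. Stat.* 7.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

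Finocchio, G. and Schmidt-Hieber, J. (2020). Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Stat.* 14.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. B* 51.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25.

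Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.

Ročková, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.* 119.

Scricciolo, C. (2015). Bayesian adaptation. *J. Statist. Plann. Inference* 166. arXiv:1407.2219.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
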